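# THE LOCAL MOMENTS OF A RANDOM FUNCTION AT A TYPICAL CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of scalar-on-function local linear regression rests on three characteristics of the predictor $X$ at a curve $x$: the index $d$ of the small ball probability, and the limiting mean $\gamma$ and second moment operator $\Gamma$ of the direction from $x$ to a nearby $X$. For arbitrary laws on a Hilbert space, we determine which triples can occur when $x$ is itself drawn from the law of $X$. For $0<d<\infty$, the necessary and sufficient conditions are $\gamma=0$, $\|\Gamma\|\le 1/d$ and $d-\operatorname{rank}\Gamma\in\{0\}\cup[1,\infty)$. For $d=\infty$, they are $\gamma\otimes\gamma\le\Gamma$ and $\operatorname{tr}\Gamma\le 1/2$. In the latter case no fixed set of scores retains more than half of the local variation. As an application, we construct a design with nonsingular local moment matrices on which, at almost every curve, each additional basis function doubles the size of the bias of the local linear estimator.

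**keywords**: Asymptotics, functional data, local covariance operator, local linear regression, small ball probability, tangent measure

## 1 Introduction

Nonparametric regression on a random function $X$ predicts the response at a curve $x$ from the observations in a small ball around $x$. The behavior of the estimator depends on the mass of this ball and on the directions in which that mass lies. For the local constant estimator, the mean direction $\gamma$ governs the leading bias term [1]. For the local linear estimator, Ferraty and Nagy [2] introduce the matrix $\Gamma$ of limiting second moments of the direction. They assume that its $J\times J$ blocks have positive smallest eigenvalues $\lambda_J$, and they express the rate for the functional derivative through $\lambda_J$.

At one prescribed curve, such assumptions are easy to satisfy. It suffices to take $X=x+RU$, with a random unit vector $U$ independent of the radius $R$. Prediction, cross-validation and average derivative estimation, however, evaluate the estimator at curves drawn from the law of $X$. Each such curve is a center and also a neighbor of other centers, so the local characteristics can no longer be chosen freely. *What can $\gamma$ and $\Gamma$ be at a typical curve?*

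Two situations are well understood. For a smooth density on a $d$-dimensional manifold, $d\,\Gamma$ is the projection onto the tangent space; see [3] for local linear regression in that setting. For predictors with independent scores, Mas [4] expands the local covariance operator at a fixed curve, and [5] applies this to regression. In $\mathbb R^n$, the question is close to the theorems of Marstrand [6] and Preiss [7] on measures with densities, to the study of symmetric measures [8], and to recent extensions to other norms [9]. The Euclidean conclusions fail in Hilbert space, which contains helices of every dimension greater than one [10]. Even the Lebesgue density theorem fails there [11, 12].

This paper gives the complete list of possibilities, with no assumption on the law of $X$ beyond the existence of the limits. A finite small ball index forces $\Gamma$ to have finite rank, so the eigenvalue assumption of [2] then fails almost everywhere. An infinite index allows the assumption to hold almost everywhere, but it forces $\operatorname{tr}\Gamma\le1/2$.

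Section 2 defines the local moments, and Section 3 states the classification. Section 4 constructs the designs that attain it, and Section 5 returns to the local linear estimator. The longer arguments are in Appendices A and B.

## 2 Local moments

Let $H$ be an infinite-dimensional separable real Hilbert space with orthonormal basis $\phi_1,\phi_2,\dots$ Write $\mathcal P_J$ for the orthogonal projection onto the span $\mathcal S_J$ of $\phi_1,\dots,\phi_J$. Let $X$ have law $\mu$ on $H$. Balls are open, and $\pi_x(h)=\mu(B(x,h))$. For $x$ in the support of $\mu$, let $Z_{x,h}$ have the law of $(X-x)/h$ given $\|X-x\|<h$.

We call $x$ *regular*, of *type* $(d,\gamma,\Gamma)$, if the following two conditions hold as $h\to0$.

**(R1)** For some $d\in(0,\infty]$ and all $s\in(0,1)$, $\ \pi_x(sh)/\pi_x(h)\to s^d$, where $s^\infty=0$.

Under (R1), $\mathrm E\|Z_{x,h}\|^p\to c_p:=d/(d+p)$, with $c_p=1$ when $d=\infty$.

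**(R2)** There are $\gamma\in H$ and a bounded self-adjoint operator $\Gamma$ such that, for all $u\in H$,
$$
\mathrm E\langle u,Z_{x,h}\rangle\to c_1\langle u,\gamma\rangle,\qquad 
\mathrm E\langle u,Z_{x,h}\rangle^2\to c_2\langle\Gamma u,u\rangle .
$$

Clearly $\Gamma\ge0$ and $\operatorname{tr}\Gamma\le1$. The trace is the share of the local squared distance retained by the first $J$ scores, as $h\to0$ and then $J\to\infty$. The quantities in (R1) and (R2) are Borel in $x$ and left-continuous in $h$. Hence the regular points form a Borel set, on which the type is a Borel function.

These conditions are the integrated form of hypotheses (H5) and (H3) in [2]. Hypothesis (H5) asks that the ratio in (R1) converge. Its limit is monotone and multiplicative, so it equals $s^d$ with $0\le d\le\infty$. We leave out $d=0$, a case that includes atoms and in which the constant $b_{x,2,1}$, used as a divisor in [2], vanishes.

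Hypothesis (H3) asks, among other things, that
$$
\gamma_j^1(t)=\mathrm E\big(\langle\phi_j,X-x\rangle\ \big|\ \|X-x\|=t\big),
$$
$$
\gamma_{j,k}^{1,1}(t)=\mathrm E\big(\langle\phi_j,X-x\rangle\langle\phi_k,X-x\rangle\ \big|\ \|X-x\|^2=t\big)
$$
be continuously differentiable around zero. They then vanish at zero. Integrating their first order expansions over a ball gives (R2) for $u\in\bigcup_J\mathcal S_J$, and by density for all $u$, with
$$
\langle\gamma,\phi_j\rangle=(\gamma_j^1)'(0),\qquad \langle\Gamma\phi_j,\phi_k\rangle=(\gamma^{1,1}_{j,k})'(0).
$$
The matrix of [2] is thus the leading $J\times J$ block of $\Gamma$. We denote its smallest eigenvalue by $\lambda_J$.

All restrictions proved below therefore apply under (H3) and (H5) when $d>0$. Our almost everywhere constructions satisfy (R1) and (R2), which is the form in which these moments enter kernel estimators. We do not claim that their moments conditional on the exact distance are differentiable.

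## 3 Asymptotic study

Call a triple $(d,\gamma,\Gamma)$, with $\Gamma\ge0$, *admissible* if it satisfies one of the following conditions.

**(A)** $\ 0<d<\infty$, $\quad\gamma=0$, $\quad\|\Gamma\|\le1/d$, $\quad d-\operatorname{rank}\Gamma\in\{0\}\cup[1,\infty)$.

**(B)** $\ d=\infty$, $\quad\gamma\otimes\gamma\le\Gamma$, $\quad\operatorname{tr}\Gamma\le1/2$.

Here $\|\Gamma\|$ is the operator norm.

**Theorem 1.**

*(i) For every Borel probability measure $\mu$ on $H$, the type of $\mu$-almost every regular point is admissible.*

*(ii) For every admissible triple, there is a probability measure $\mu$ on $H$ such that $\mu$-almost every point is regular and has that type.*

The following consequences of part (i) are immediate.

**Corollary 1.** *At $\mu$-almost every regular point:*

*(i) if $\lambda_J>0$ for all $J$, then $d=\infty$ and $\lambda_J\le1/(2J)$;*

*(ii) if $\operatorname{tr}\Gamma>1/2$, then $\Gamma$ has finite rank;*

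*(iii) if $\operatorname{tr}\Gamma=1$, then $d$ is an integer and $d\,\Gamma$ is an orthogonal projection of rank $d$.*

In particular, the fractal processes of [1, Section 4.2], for which $\pi_x(h)\sim c_xh^d$, cannot satisfy (H3) for all $J$ on a set of positive probability. When $d=\infty$, one has $\pi_x(h)=o(h^p)$ for every $p$. So the requirement $n\pi_x(h)\to\infty$ then excludes all bandwidths that decrease as a power of $n$.

The constant $1/2$ comes from an inequality that holds at every bandwidth and needs no regularity.

**Theorem 2.**

*(i) For every law $\mu$, every orthogonal projection $\mathcal P$ of rank $J$, every $h>0$ and every $\epsilon\in(0,1/2)$,*
$$
\int P\Big(\|\mathcal PZ_{x,h}\|^2\ge\tfrac12+\epsilon\Big)\,
\frac{\pi_x(h)}{\pi_x(h\sqrt{1-\epsilon})}\ \mathrm d\mu(x)\ \le\ \frac2\epsilon\Big(1+\frac4{\sqrt\epsilon}\Big)^J. \tag{1}
$$

*(ii) Let $V$ be any random element of $H$ with $\|V\|^2\le1/2$. There is a law $\mu$ such that, at $\mu$-almost every $x$, (R1) holds with $d=\infty$ and $\mathcal P_JZ_{x,h}\to\mathcal P_JV$ in distribution for every $J$.*

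Part (i) is a Hilbert space relative of Stone's cone lemma [13]. Its proof combines Rankin's packing argument [14] with the random selection used for the Caro–Wei bound [15]. Part (ii) is proved in Section 4, Case 3.

*Proof of Theorem 2-(i).* By scaling, take $h=1$. Put $s=\sqrt{1-\epsilon}$ and
$$
C(z)=\big\{x:\ \|x-z\|<1,\ \ \|\mathcal P(x-z)\|^2\ge\tfrac12+\epsilon\big\}.
$$
The unit ball of $\mathcal PH$ can be covered by at most $(1+4/\sqrt\epsilon)^J$ closed balls of radius $\sqrt\epsilon/2$. Since $\|(I-\mathcal P)(x-z)\|^2<1/2-\epsilon$ on $C(z)$, that many closed balls of $H$ with squared radius $1/2-3\epsilon/4$ cover $C(z)$.

If one of these balls contains points $x_1,\dots,x_m$ at mutual distances at least $s$, then
$$
m(m-1)(1-\epsilon)\le\sum_{i,j}\|x_i-x_j\|^2\le m^2(1-3\epsilon/2),
$$
so $m\le2/\epsilon$. Hence an $s$-separated subset of $C(z)$ has at most $N$ points, where $N$ is the right side of (1).

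Draw $X_1,X_2,\dots$ independently from $\mu$. Keep $X_i$ if it lies in $C(z)$ and $B(X_i,s)$ contains none of $X_1,\dots,X_{i-1}$. The points kept are $s$-separated. Their expected number is therefore
$$
\int_{C(z)}\sum_{i\ge1}\{1-\pi_x(s)\}^{i-1}\,\mathrm d\mu(x)=\int_{C(z)}\frac{\mathrm d\mu(x)}{\pi_x(s)}\le N .
$$
Integrate with respect to $\mu(\mathrm dz)$. Since $x\in C(z)$ is equivalent to $z\in C(x)$, Fubini's theorem gives (1). ∎

*Proof of Theorem 1 for $d=\infty$.* Here $c_1=c_2=1$, and $\gamma\otimes\gamma\le\Gamma$ follows from Jensen's inequality. Suppose that $\operatorname{tr}\Gamma>1/2$ at $x$. For some $J$ and some rational $\epsilon>0$, the limit of $\mathrm E\|\mathcal P_JZ_{x,h}\|^2$ exceeds $1/2+2\epsilon$. The probability in (1) is then at least $\epsilon$ for small $h$, so the integrand tends to infinity by (R1). By Fatou's lemma, for each pair $(J,\epsilon)$ this happens only on a null set. This proves (i).

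For (ii), Theorem 2-(ii) reduces the task to finding $V$ with $\|V\|^2\le1/2$, $\mathrm EV=\gamma$ and $\mathrm E\,V\otimes V=\Gamma$. Diagonalize
$$
\Gamma-\gamma\otimes\gamma=\sum_i\sigma_i\,v_i\otimes v_i,\qquad \sum_i\sigma_i\le\kappa:=\tfrac12-\|\gamma\|^2 .
$$
If $\kappa=0$, take $V=\gamma$. Otherwise the equation $\|\gamma+tv_i\|^2=1/2$ has two roots with product $-\kappa$. The centered random variable $\zeta_i$ carried by these roots has variance $\kappa$. Take $V=\gamma+\zeta_iv_i$ with probability $\sigma_i/\kappa$, and $V=\gamma$ with the remaining probability. ∎

*Proof of Theorem 1 for $d<\infty$.* Part (ii) is proved in Section 4, Case 2. For part (i) we use tangent measures, as in [7]. They must be built in a larger space, because rescaled neighborhoods need not converge in $H$.

A *model* of $(d,\gamma,\Gamma)$ consists of a Hilbert space $\mathcal H\supseteq H$, a closed set $S\subset\mathcal H$ that contains $0$ and has relatively compact bounded subsets, and a Borel measure $\nu$ on $S$. We require that, for **all** $y\in S$, $r>0$ and $u\in H$,
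$$
\begin{aligned}
\nu(B(y,r))&=r^d,\\
\int_{B(y,r)}\langle u,z-y\rangle\,\mathrm d\nu(z)&=c_1r^{d+1}\langle u,\gamma\rangle,\\
\int_{B(y,r)}\langle u,z-y\rangle^2\,\mathrm d\nu(z)&=c_2r^{d+2}\langle\Gamma u,u\rangle .
\end{aligned}\tag{2}
$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *Every Borel set of positive $\mu$-measure that consists of regular points with $d<\infty$ contains a point whose type has a model.*

**Lemma 2.** *If $0<d<\infty$ and $(d,\gamma,\Gamma)$ has a model, then*

*(i) $\gamma=0$;*

*(ii) $\|\Gamma\|\le1/d$ and $\operatorname{rank}\Gamma\le d$;*

*(iii) $d-\operatorname{rank}\Gamma\notin(0,1)$.*

The regular points with $d<\infty$ that violate (A) form a Borel set. By Lemma 2, none of their types has a model. By Lemma 1, this set is null. ∎

## 4 Examples of designs

We first consider the usual functional designs. We then give the two constructions that complete the proofs of Theorems 1 and 2.

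**Case 1: Independent scores.** Suppose that the scores $\langle X,\phi_j\rangle$ are independent, with continuous positive densities. Fix $x$ in the support and an integer $N$. Given the other scores, $\mathcal P_NZ_{x,h}$ has a density within a uniform factor $1+o(1)$ of the uniform density on a centered ball of $\mathcal S_N$ with radius at most one. Hence
$$
\limsup_{h\to0}P(\|Z_{x,h}\|<s)\le s^N,\qquad \limsup_{h\to0}\mathrm E\langle\phi_j,Z_{x,h}\rangle^2\le\frac1{N+2}\quad(j\le N).
$$
As $N$ is arbitrary, the type is $(\infty,0,0)$. This is essentially contained in [4, Theorem 1 and Proposition 7]. In particular, nondegenerate Gaussian processes have $\lambda_J=0$, contrary to the statement in [2, Appendix D].

**Case 2: Finite index.** The building block is a curve whose secant directions escape weakly to zero. It carries a singular measure that is locally indistinguishable from Lebesgue measure. Singular measures with this property go back to Carleson [16]. A direct construction is given in Appendix A.

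**Lemma 3.** *There are a probability measure $\rho$ on $[0,1]$ and a continuous injection $g:[0,1]\to H$ such that, for $\rho$-almost every $t$:*

*(i) $\rho(t+hI)/\rho((t-h,t+h))\to|I|/2$ as $h\to0$, for every bounded interval $I$;*

*(ii) as $t'\to t$, the quotient $\{g(t')-g(t)\}/(t'-t)$ tends weakly to zero and its norm tends to one.*

*Proof of Theorem 1-(ii) under (A).* Write $\Gamma=d^{-1}\sum_{i=1}^k\alpha_i^2\,u_i\otimes u_i$ with orthonormal $u_i$ and $\alpha_i\in[0,1]$. After adding a term with $\alpha_i=0$ if necessary, we may assume that $s=d-k$ is either zero or greater than one. Choose mutually orthogonal infinite-dimensional closed subspaces $H_0,\dots,H_k$, all orthogonal to the $u_i$. With $g_i$ a copy of $g$ in $H_i$, put
$$
f_i(t)=\alpha_i\,t\,u_i+(1-\alpha_i^2)^{1/2}g_i(t),\qquad i=1,\dots,k .
$$

If $s>1$, let $f_0:[0,1]\to H_0$ be a helix, that is, $\|f_0(t')-f_0(t)\|=|t'-t|^{1/s}$ [10]. By polarization,
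$$
\langle f_0(t')-f_0(t),\,f_0(b)-f_0(a)\rangle=O(|t'-t|)\qquad\text{for fixed } a,b\ne t .
$$
The vectors $f_0(b)-f_0(a)$ with $a,b\ne t$ have the same closed span as all the increments. So $\{f_0(t')-f_0(t)\}/|t'-t|^{1/s}$ tends weakly to zero. If $s=0$, omit the index $0$ throughout.

Let $X=\sum_if_i(T_i)$, where the $T_i$ are independent, $T_0$ is uniform on $[0,1]$, and the others have law $\rho$. The parametrization is a continuous injection of a compact cube, hence a homeomorphism onto its image. For almost every $x=\sum_if_i(t_i)$ and each $u\in H$, as $X\to x$,
$$
\|X-x\|^2=\{1+o(1)\}\Big(|T_0-t_0|^{2/s}+\sum_{i\ge1}|T_i-t_i|^2\Big),
$$
$$
\langle u,X-x\rangle=\sum_{i\ge1}\alpha_i\langle u,u_i\rangle(T_i-t_i)+o(\|X-x\|).
$$
Use the coordinates $\tau_0=(T_0-t_0)/h^s$ and $\tau_i=(T_i-t_i)/h$. By Lemma 3-(i), their joint law, suitably normalized, converges vaguely to Lebesgue measure. The set $\{|\tau_0|^{2/s}+\sum_{i\ge1}\tau_i^2<r^2\}$ has volume proportional to $r^{s+k}=r^d$, which gives (R1).

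Given $\|X-x\|<h$, the coordinates converge in law to the uniform distribution on this set with $r=1$. Under that distribution $\tau_1,\dots,\tau_k$ are centered and uncorrelated. Each has density proportional to $(1-\tau^2)^{(d-1)/2}$, and hence variance $1/(d+2)=c_2/d$. This gives (R2) with $\gamma=0$ and the prescribed $\Gamma$. ∎

**Case 3: Infinite index.** We build on Preiss's counterexample to the density theorem [11], reproduced in [12, Section 2]. There, small balls around the ends of a tree are dominated by masses placed at its vertices. We displace these masses in prescribed directions and replace each by a small tree of the same kind. We also let the ratio of successive scales tend to one.

*Proof of Theorem 2-(ii).* For $k\ge10$, choose finitely valued random elements $V_k$ of $\mathcal S_k$ such that $V_k\to V$ almost surely and $\|V_k\|^2\le(1-4/k)/2$. Put
$$
p_k=2^{-4^k},\qquad t_k^2=\frac2{k+1}.
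$$
Consider a random path in a tree whose root has level $10$. A vertex of level $k$ has two kinds of outgoing edges.

- There are $p_k^{-2}$ *ordinary edges*, leading to distinct vertices of level $k+1$. They are equally likely and have total probability $1-p_k$.
- For each atom $v$ of the law of $V_k$ there is a *jump* with label $v$, leading to its own vertex of level $k^2$. It has probability $p_kP(V_k=v)$.

Assign distinct basis vectors to the edges, in such a way that an edge leaving level $k$ receives a vector $e=\phi_i$ with $i>k^5$. The *increment* of an ordinary edge leaving level $k$ is $\{k(k+1)\}^{-1/2}e$. The increment of a jump is $t_kv+be$, where $b>0$ is defined by
$$
t_k^2\|v\|^2+b^2=t_k^2-\frac1k-\frac1{k^2}. \tag{3}
$$
This is where the bound on $\|V_k\|$ is used. It gives
$$
b^2\ge\frac3{k(k+1)}-\frac1{k^2}\ge\frac1{k(k+1)} .
$$

The path has finitely many jumps almost surely, since $\sum p_k<\infty$. Let $X$ be the sum of its increments. The series converges, because the increments along a jump-free path from level $k$ are orthogonal and their squared norms add up to $1/k$.

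Fix a path $\omega$ with finitely many jumps, and let $x$ be its sum. For large $k$, let $F_k$ be the event that the random path follows $\omega$ up to level $k$, jumps there, and never jumps again. On $F_k$, orthogonality and (3) give
$$
\|X-x\|=t_k,\qquad \mathcal P_k(X-x)=t_kv .
$$
Given $F_k$, the label $v$ has the law of $V_k$. The next lemma, proved in Appendix A, shows that $F_k$ accounts for nearly all the mass of the ball.

**Lemma 4.** *As $k\to\infty$, $\ \pi_x(t_{k-1})=\{1+o(1)\}P(F_k)$.*

For $h\in(t_k,t_{k-1}]$, the event $\|X-x\|<h$ contains $F_k$. By Lemma 4, the conditional probability of $F_k$ given this event tends to one. Since $t_k/h\to1$, we obtain $\|Z_{x,h}\|\to1$ in probability and $\mathcal P_JZ_{x,h}\to\mathcal P_JV$ in distribution. ∎

## 5 Consequences for local linear estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$. The error is independent of $X$ and centered, with variance $\sigma^2>0$. Let $K$ be positive and continuous on $[0,1]$. The estimator $\widehat m_J(x)$ of [2] is the intercept $a$ in the minimizer of
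$$
\sum_{i:\,\|X_i-x\|<h}\Big(Y_i-a-\sum_{j=1}^Jb_j\langle\phi_j,X_i-x\rangle\Big)^2K(\|X_i-x\|/h).
$$
For $J=0$ it is the local constant estimator. Write $\mathrm E_{\boldsymbol X}$ and $\operatorname{Var}_{\boldsymbol X}$ for moments conditional on $X_1,\dots,X_n$.

Theorem 2-(ii) lets us prescribe the local design at almost every curve. We use it to show that positivity of all the $\lambda_J$ does not make the local linear fit preferable to the local constant one.

**Theorem 3.** *There are a law $\mu$ and a bounded linear functional $m$ with the following property. Almost every $x$ is regular, with $\lambda_J>0$ for all $J\ge1$. At such $x$, for each fixed $J\ge0$, if $h\to0$ and $n\pi_x(h)\to\infty$, then*
$$
\mathrm E_{\boldsymbol X}\{\widehat m_J(x)\}-m(x)=\frac{(-2)^J}{4}\,h\,\{1+o_P(1)\},
$$
$$
\operatorname{Var}_{\boldsymbol X}\{\widehat m_J(x)\}=\frac{64^{J+1}-1}{63}\,\frac{\sigma^2}{n\pi_x(h)}\,\{1+o_P(1)\}.
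$$

*Proof.* Let $\xi_0=1$, and let $\xi_1,\xi_2,\dots$ be independent symmetric signs. Put
$$
V=\sum_{j\ge1}2^{-j}(\xi_{j-1}+\xi_j/8)\,\phi_j,\qquad m(z)=\sum_{j\ge1}2^{-j}\langle\phi_j,z\rangle .
$$
Then $\|V\|^2\le27/64<1/2$. Take $\mu$ from Theorem 2-(ii).

Let $\psi(z)=(1,\langle\phi_1,z\rangle,\dots,\langle\phi_J,z\rangle)^{\mathsf T}$ and $\boldsymbol\xi=(\xi_0,\dots,\xi_J)^{\mathsf T}$. We have $\psi(V)=\Lambda\boldsymbol\xi$ with an invertible triangular matrix $\Lambda$. So $M=\mathrm E\,\psi(V)\psi(V)^{\mathsf T}=\Lambda\Lambda^{\mathsf T}$ is positive definite. The $J\times J$ block of $\Gamma$ is a principal submatrix of $M$, and hence $\lambda_J>0$.

Put $Z_i=(X_i-x)/h$, and let $f$ be a polynomial in finitely many bounded linear functionals. For $q=1,2$,
$$
\frac1{n\pi_x(h)}\sum_{i:\,\|Z_i\|<1}K^q(\|Z_i\|)f(Z_i)\ \longrightarrow\ K^q(1)\,\mathrm Ef(V)
$$
in probability. Indeed, the mean converges by Theorem 2-(ii), and the variance is $O(\{n\pi_x(h)\}^{-1})$.

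Let $\boldsymbol e=(1,0,\dots,0)^{\mathsf T}$ and $\boldsymbol w=\Lambda^{-1}\boldsymbol e=((-8)^j)_{0\le j\le J}$. By the weighted least squares formulas, the conditional variance multiplied by $n\pi_x(h)/\sigma^2$ converges in probability to
$$
\boldsymbol e^{\mathsf T}M^{-1}\boldsymbol e=\|\boldsymbol w\|_2^2=\sum_{j=0}^J64^j .
$$
The conditional bias divided by $h$ converges in probability to
$$
\boldsymbol e^{\mathsf T}M^{-1}\mathrm E\{\psi(V)m(V)\}=\boldsymbol w^{\mathsf T}\mathrm E\{\boldsymbol\xi\,m(V)\}.
$$
The $\xi_j$ are orthonormal. So the last quantity is obtained from $m(V)=\sum_{j\ge1}4^{-j}(\xi_{j-1}+\xi_j/8)$ by substituting $(-8)^j$ for $\xi_j$ when $j\le J$, and zero otherwise. Only the term $j=J+1$ survives, and it equals $(-2)^J/4$. ∎

By a diagonal argument, both formulas persist at a given $x$ when $J\to\infty$ slowly enough. Compare this with Theorem 1 of the preprint [2], which asserts a bias $o_P(h)$ and a variance $O_P(\{n\pi_x(h)\}^{-1})$.

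The discrepancy does not come from using (H3) in integrated form. To see this at a single point $x$, take $R$ independent of $V$ with $P(R<r)=e^{-1/r}$, put $k=\lceil1/R\rceil$, and let
$$
X=x+R\big\{\mathcal P_kV+(1-\|\mathcal P_kV\|^2)^{1/2}\phi_{k+1}\big\}.
$$
Each conditional moment in (H3) is then linear near zero, and the proof above applies unchanged. The step that fails in [2] is the bound $O_P(\lambda_J)$ for the first diagonal entry of the inverse normalized design matrix. That entry is at least $1+o_P(1)$.

# Appendices

## A Details of proofs

*Proof of Lemma 1.* By the theorems of Egorov and Lusin, the given set contains a compact set $A$ of positive measure with two properties. First, the convergences in (R1) and (R2) are uniform on $A$ for each rational $s$ and each $u$ in a countable dense set. Second, $d$ and these limits are continuous on $A$. Consequently, if $x_n\in A$, $x_n\to x_0$ and $h_n\to0$, then (R1) and (R2) hold along $(x_n,h_n)$, for all $s$ and $u$, with the type of $x_0$. Moreover, $\pi_x(5h)\le C\pi_x(h)$ for all $x\in A$ and all small $h$.

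We next find a density point of $A$. Let $A_\epsilon$ be the set of $x\in A$ at which
$$
\limsup_{h\to0}\mu(B(x,h)\setminus A)/\pi_x(h)>\epsilon .
$$
For small $\delta$, the $5r$-covering lemma gives disjoint balls $B_i$, centered in $A_\epsilon$ and of radius less than $\delta$, such that $\mu(B_i\setminus A)>\epsilon\mu(B_i)$ and the balls $5B_i$ cover $A_\epsilon$. Thus
$$
\mu(A_\epsilon)\le C\epsilon^{-1}\mu\{z:0<\operatorname{dist}(z,A)<\delta\},
$$
which tends to zero with $\delta$. We may therefore fix $x_0\in A$ with $\mu(B(x_0,h)\setminus A)=o(\pi_{x_0}(h))$. Let $(d,\gamma,\Gamma)$ be its type.

Take $h_n\to0$ and $S_n=(A-x_0)/h_n$. Let $\nu_n$ be the image of $\mu|_A/\pi_{x_0}(h_n)$ under $z\mapsto(z-x_0)/h_n$. Let $y_n\in S_n$ satisfy $\|y_n\|\le M$, and put $x_n=x_0+h_ny_n$. For $R>M$,
$$
\pi_{x_0}((R-M)h_n)\le\pi_{x_n}(Rh_n)\le\pi_{x_0}((R+M)h_n).
$$
So every limit point of $\pi_{x_n}(h_n)/\pi_{x_0}(h_n)$ lies between $(1-M/R)^d$ and $(1+M/R)^d$. Letting $R\to\infty$ shows that this ratio tends to one. The part of $B(x_n,rh_n)$ outside $A$ has mass $o(\pi_{x_0}(h_n))$. Hence the left sides of (2), computed for $\nu_n$ and $y_n$, converge to the right sides. Lemma 5 in Appendix B now provides a model. ∎

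In the proof of Lemma 2, $(\mathcal H,S,\nu)$ is a model and $B_R=B(0,R)$.

*Proof of Lemma 2-(i).* By antisymmetry,
$$
\int_{B_R}\int_{B_R\cap B(y,1)}\langle u,z-y\rangle\,\mathrm d\nu(z)\,\mathrm d\nu(y)=0 .
$$
The inner integral equals $c_1\langle u,\gamma\rangle$ for $y\in B_{R-1}$, and its absolute value never exceeds $\|u\|$. Therefore
$$
c_1|\langle u,\gamma\rangle|(R-1)^d\le\|u\|\{R^d-(R-1)^d\}.
$$
Let $R\to\infty$. ∎

*Proof of Lemma 2-(ii).* We expand a Gaussian integral at large scales, in the manner of [7, 8]. Let $G_\theta(w)=a\theta^{d/2}e^{-\theta\|w\|^2/2}$, with a normalizing constant $a=a(d)$. Integrating (2) in the radius gives, for $y\in S$, $u\in H$ and $\theta>0$,
$$
\begin{gathered}
\int G_\theta(z-y)\,\mathrm d\nu(z)=1,\qquad \theta\int\|z-y\|^2G_\theta(z-y)\,\mathrm d\nu(z)=d,\\
\int\langle u,z-y\rangle G_\theta(z-y)\,\mathrm d\nu(z)=0,\qquad
\theta\int\langle u,z-y\rangle^2G_\theta(z-y)\,\mathrm d\nu(z)=d\langle\Gamma u,u\rangle .
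\end{gathered}\tag{4}
$$
The first and third identities imply
$$
\int\langle u,z\rangle e^{\theta\langle z,y\rangle}G_\theta(z)\,\mathrm d\nu(z)=\langle u,y\rangle e^{\theta\|y\|^2/2}. \tag{5}
$$
Define
$$
T_\theta(v,w)=\theta\int\langle v,z\rangle\langle w,z\rangle G_\theta(z)\,\mathrm d\nu(z),
$$
so that $|T_\theta(v,w)|\le d\|v\|\|w\|$. Expand the exponential on the left of (5), using $|e^t-1-t|\le t^2e^{|t|}$. The constant term vanishes, and the linear term is $T_\theta(u,y)$. As $\theta\to0$, the remainder is at most
$$
\|u\|\|y\|^2\theta^2\int\|z\|^3e^{\theta\|z\|\|y\|}G_\theta(z)\,\mathrm d\nu(z)=O(\theta^{1/2}).
$$
Thus $T_\theta(u,y)\to\langle u,y\rangle$ for $y\in S$, and hence for every $y$ in the closed span $W$ of $S$.

Let $Q$ be the orthogonal projection of $\mathcal H$ onto $W$. For every $\theta$, we have $d\langle\Gamma u,u\rangle=T_\theta(u,u)=T_\theta(u,Qu)$. Letting $\theta\to0$ yields
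$$
d\langle\Gamma u,u\rangle=\|Qu\|^2,\qquad u\in H .
$$
So $\|\Gamma\|\le1/d$, and the space $L=QH$ has dimension $\operatorname{rank}\Gamma$. The last identity in (4) becomes
$$
\theta\int\langle v,z-y\rangle^2G_\theta(z-y)\,\mathrm d\nu(z)=\|v\|^2,\qquad v\in L,\ y\in S. \tag{6}
$$
Sum (6) over a finite orthonormal family in $L$ and compare with the second identity in (4). This gives $\dim L\le d$. ∎

*Proof of Lemma 2-(iii).* We produce a model that is invariant under translations by $L$, and then split off $L$.

*Step 1: $S$ is nearly invariant at most of its points.* For $v\in L$ and $\delta>0$, let
$$
D(v,\delta)=\{y\in S:\operatorname{dist}(y+v,S)>\delta\}.
$$
We claim that
$$
\nu(D(v,\delta)\cap B_R)=o(R^d)\qquad\text{as } R\to\infty. \tag{7}
$$

Let $y\in D(v,\delta)$, and let $y'$ be a point of $S$ nearest to $y+v$. Every $z\in S$ satisfies $\|z-y'\|\le2\|z-y-v\|$, so $\|z-y-v\|^2\ge\delta^2/2+\|z-y'\|^2/8$. We can therefore fix $\theta$ so large that, for all such $y$,
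$$
\int G_\theta(z-y-v)\,\mathrm d\nu(z)\le8^{d/2}e^{-\theta\delta^2/4}\le\tfrac12 . \tag{8}
$$
For this $\theta$,
$$
\int_{B_R}\int_{S\setminus B_R}(1+\|z-y\|^2)\,G_\theta(z-y)\,\mathrm d\nu(z)\,\mathrm d\nu(y)=o(R^d). \tag{9}
$$
Indeed, the inner integral is bounded, it tends to zero uniformly for $y\in B_{R-\sqrt R}$, and the remaining shell has measure $o(R^d)$.

The Gaussian kernel is positive definite on $\mathcal H$. Hence
$$
[\alpha,\beta]=\iint G_\theta(z-y)\,\mathrm d\alpha(y)\,\mathrm d\beta(z)
$$
is a positive semidefinite form on finite signed measures. Let $\eta=\nu|_{B_R}$, and let $\eta_t$ be its image under $z\mapsto z-tv$. The function $\varphi(t)=[\eta,\eta_t]$ is smooth, even and positive definite. Bochner's theorem and the bound $1-\cos t\le t^2/2$ give
$$
\begin{aligned}
[\eta-\eta_1,\eta-\eta_1]&=2\{\varphi(0)-\varphi(1)\}\le-\varphi''(0)\\
&=\theta\iint\big(\|v\|^2-\theta\langle v,z-y\rangle^2\big)G_\theta(z-y)\,\mathrm d\eta(z)\,\mathrm d\eta(y).
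\end{aligned}
$$
By (6), the last integral would vanish if $z$ were integrated against $\nu$. By (9), it is therefore $o(R^d)$.

Let $\eta'$ be the restriction of $\eta$ to $D(v,\delta)$. Since $[\eta',\eta']\le R^d$, the Cauchy–Schwarz inequality gives $[\eta',\eta-\eta_1]=o(R^d)$. On the other hand, (4), (8) and (9) give
$$
[\eta',\eta-\eta_1]\ge\tfrac12\,\nu(D(v,\delta)\cap B_R)-o(R^d).
$$
This proves (7).

*Step 2: an invariant model.* Fix $M>0$, and let $D^*$ be the set of $y\in S$ such that $B(y,M)$ meets $D(v,2\delta)$. For $y\in D^*$, the set $D(v,\delta)\cap B(y,M+\delta)$ contains a ball of $S$ of radius $\delta$. Fubini's theorem and (7) yield
$$
\delta^d\,\nu(D^*\cap B_R)\le(M+\delta)^d\,\nu(D(v,\delta)\cap B_{R+M+\delta})=o(R^d).
$$
So finitely many sets of the form $D^*$ cannot cover $S$.

Let $(v_i)$ be dense in $L$. For each $n$, we can thus find $z_n\in S$ such that $\operatorname{dist}(y+v_i,S)\le1/n$ for all $i\le n$ and all $y\in S\cap B(z_n,n)$. Apply Lemma 5 to the translates of $(S,\nu)$ by $-z_n$. We obtain a model $(\widetilde{\mathcal H},\widetilde S,\widetilde\nu)$ with $\widetilde S+v_i\subset\widetilde S$ for all $i$. Since $\widetilde S$ is closed, $\widetilde S+L=\widetilde S$.

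The measure is invariant too, by the usual uniqueness argument for uniformly distributed measures [17]. Let $\nu^*$ be a translate of $\widetilde\nu$ by an element of $L$. Both measures are carried by $\widetilde S$ and give mass $r^d$ to each of its balls of radius $r$. For $f\in C_c(\widetilde S)$,
$$
\int f\,\mathrm d\widetilde\nu-\int f\,\mathrm d\nu^*=r^{-d}\iint_{\|y-z\|<r}\{f(y)-f(z)\}\,\mathrm d\widetilde\nu(y)\,\mathrm d\nu^*(z).
$$
The right side tends to zero with $r$, so $\nu^*=\widetilde\nu$.

*Step 3: the remaining factor.* We now have $\widetilde S=L\times S'$ with $0\in S'\subset L^\perp$. By invariance, $\widetilde\nu$ is the product of Lebesgue measure on $L$ and a measure $\nu'$ on $S'$. Suppose that $s=d-\dim L>0$. The first identity in (4) gives
$$
\int e^{-\theta\|z-y\|^2/2}\,\mathrm d\nu'(z)=C\theta^{-s/2},\qquad y\in S',\ \theta>0 .
$$
By uniqueness of Laplace transforms, $\nu'(B(y,r))=C'r^s$ for all $y\in S'$ and $r>0$.

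It is known that this forces $s\ge1$ [9, Remark 2.17], and we recall the argument. Every annulus around $0$ meets $S'$. So, for every $N$, the set $S'\cap B_1$ contains $N$ points at mutual distances at least $1/(2N)$. The balls of radius $1/(4N)$ around them are disjoint and lie in $B_2$. Hence $N(4N)^{-s}\le2^s$ for all $N$, which gives $s\ge1$. ∎

*Proof of Lemma 3.* Let $\rho_0$ be the law of a number in $[0,1]$ with independent binary digits, the $j$th of which equals one with probability $1/2+1/(4\sqrt j)$. The squared deviations from $1/2$ are not summable, so $\rho_0$ is singular by Kakutani's theorem [18].

Put $\ell=\lceil j^{1/4}\rceil$. The digits in positions $j-2\ell+1,\dots,j-\ell$ all agree with probability at most $2(3/4)^\ell$, which is summable in $j$. So, for almost every $t$ and all large $j$, the point $t$ is at distance at least $2^{\ell-j}$ from the endpoints of its dyadic interval of generation $j-2\ell$. Within that interval, the dyadic intervals of generation $j+\ell$ have equal masses up to a factor $\exp\{O(\ell/\sqrt j)\}\to1$. Choosing $j$ with $2^{-j-1}<h\le2^{-j}$ proves (i) for $\rho_0$.

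Choose a compact Lebesgue-null set $N\subset[0,1]$ with $\rho_0(N)>0$, and let $\rho=\rho_0(\cdot\mid N)$. By the density theorem for Radon measures on the line, (i) also holds for $\rho$.

Since $N$ is compact and null, there are numbers $1=\delta_1>\delta_2>\cdots$ tending to zero such that $\{\operatorname{dist}(\cdot,N)\le\delta_{j+1}\}$ has Lebesgue measure at most $\delta_j^2$. The unit vectors $w_j=j^{-1/2}(\phi_1+\dots+\phi_j)$ tend weakly to zero, and $\|w_{j+1}-w_j\|\to0$. Set
$$
w(r)=w_j\quad\text{if }\ \delta_{j+1}<\operatorname{dist}(r,N)\le\delta_j,\qquad\quad g(t)=\int_0^tw(r)\,\mathrm dr .
$$
The map $g$ is Lipschitz. It is injective because $\langle w,\phi_1\rangle>0$ almost everywhere.

Let $t\in N$ and $\delta_{j+1}<|t'-t|\le\delta_j$. Between $t$ and $t'$, the function $w$ equals $w_j$ or $w_{j+1}$, except on a set of measure at most $\delta_{j+1}^2\le|t'-t|^2$. The difference quotient is therefore $w_j+o(1)$ in norm, which proves (ii). ∎

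*Proof of Lemma 4.* Take $k$ so large that all jumps of $\omega$ end below level $k^{1/5}$, and that $k^{-1/5}/2\ge\sqrt{2/k}=t_{k-1}$. Let $q_k$ be the probability of following $\omega$ up to level $k$. For some $c=c(\omega)>0$,
$$
q_k\ge c\prod_{10\le j<k}p_j^2\ge c\,p_k,\qquad P(F_k)=\{1+o(1)\}\,q_kp_k .
$$
The probability of following $\omega$ up to level $k+1$ is at most $q_kp_k^2$. The probability of jumping from some level greater than $k$ is at most $\sum_{l>k}p_l\le2p_k^4$. Both are $o(P(F_k))$.

It remains to show that a path outside these two events and outside $F_k$ satisfies $\|X-x\|^2\ge2/k$. Let $j\le k$ be the level of its last vertex in common with $\omega$.

*Early separation: $j<k^{1/5}$.* Let $e$ be the basis vector of the edge by which $\omega$ leaves that vertex. This edge contributes at least $1/(j+1)$ to $\langle x-X,e\rangle$. Any other contribution comes from a term $t_lv$ of a jump from a level $l>j^5$, and $\|t_lv\|\le l^{-1/2}$. Each jump squares the level, so these terms contribute at most $2j^{-5/2}$ along each of the two paths. Since $j\ge10$,
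$$
\|X-x\|\ge\frac1{j+1}-4j^{-5/2}\ge\frac1{2j}\ge\sqrt{2/k}.
$$

*Late separation: $j\ge k^{1/5}$.* All labels on the two paths lie in $\mathcal S_k$. All basis vectors of edges after the separation have index greater than $j^5\ge k$. The remaining sums of the two paths are therefore orthogonal, and that of $\omega$ has squared norm $1/j$. This settles the case $j\le k/2$.

If $j>k/2$, then $j^2>k$, so the random path has at most one jump after the separation. If it has none, then $\|X-x\|^2=2/j\ge2/k$. If it jumps from level $l\in[j,k]$, then $j<k$, because the path is not in $F_k$. By (3),
$$
\|X-x\|^2=\frac1j+\Big(\frac1j-\frac1l\Big)+\Big(t_l^2-\frac1l\Big)=\frac2j-\frac2{l(l+1)}\ge\frac2{j+1}\ge\frac2k .
$$
This completes the proof. ∎

## B Technical results

**Lemma 5.** *Let $0<d<\infty$, and let $\mathcal H_0\supseteq H$ be a Hilbert space. Let $\nu_n$ be Borel measures on closed separable sets $S_n\subset\mathcal H_0$ that contain $0$. Suppose that, for all $r>0$, all $u\in H$ and every bounded sequence $y_n\in S_n$, the left sides of (2) computed for $(\nu_n,y_n)$ converge to the right sides.*

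*Then $(d,\gamma,\Gamma)$ has a model $(\mathcal H,S,\nu)$ with $\mathcal H\supseteq\mathcal H_0$. Moreover, $S+v\subset S$ for every $v\in\mathcal H_0$ such that $\operatorname{dist}(y_n+v,S_n)\to0$ along all bounded sequences $y_n\in S_n$.*

*Proof.* Fix a free ultrafilter on the positive integers, and take all limits along it. Let $\mathcal H$ be the ultrapower of $\mathcal H_0$, that is, the Hilbert space of bounded sequences modulo those whose norms tend to zero. It contains $\mathcal H_0$ as the constant sequences. Let $S$ consist of the classes $[y_n]$ of bounded sequences with $y_n\in S_n$. As an ultraproduct of pointed metric spaces, $S$ is complete. The assertion on $S+v$ is immediate from the definition.

Suppose that $S\cap B(0,R)$ contains $m$ points at mutual distances greater than $2\epsilon$. The balls of radius $\epsilon$ around their representatives are disjoint and lie in $B(0,R+\epsilon)$, for a set of indices $n$ in the ultrafilter. Comparing $\nu_n$-masses gives $m\epsilon^d\le(R+\epsilon)^d$. So the bounded subsets of $S$ are relatively compact.

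Consider sequences of functions $f_n:S_n\to\mathbb R$ that are uniformly bounded, uniformly Lipschitz, and zero outside a common ball. Each defines a function $f\in C_c(S)$ by $f([y_n])=\lim f_n(y_n)$. If $f\ge0$, testing at approximate minimizers shows that the supremum of the negative part of $f_n$ tends to zero. Hence
$$
f\mapsto\lim\int f_n\,\mathrm d\nu_n
$$
is a well-defined positive linear functional on these functions. They form an algebra that separates points and contains a cutoff function for every ball. By the Stone–Weierstrass and Riesz theorems, the functional is integration against a Radon measure $\nu$ on $S$.

Finally, let $y=[y_n]\in S$ and take
$$
f_n(z)=\chi(\|z-y_n\|)\,\langle u,z-y_n\rangle^p,\qquad p=0,1,2,
$$
where the Lipschitz function $\chi$ approximates the indicator of $[0,r)$ from below or from above. The $\nu_n$-mass of the annulus around $y_n$ with radii $r-\epsilon$ and $r+\epsilon$ tends to $(r+\epsilon)^d-(r-\epsilon)^d$. Letting $\epsilon\to0$ gives (2), first for $p=0$ and then for $p=1,2$. ∎
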